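\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\coker}{\operatorname{coker}}
\newcommand{\unif}{\mathrm{unif}}

\title{Large deviations for the cokernel corners process\\ over finite local rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cokernels of the corners of an infinite i.i.d.\ matrix over a finite local ring. We assume that the entries are not concentrated on a coset of a proper additive subgroup; over $\Z/p^a\Z$, this means that they are non-constant modulo $p$. Lvov showed that the ergodic averages of this process have a universal almost sure limit. We prove a large deviation principle for its empirical measure, with a variational formula for the rate function. The rate function of each bounded ergodic average agrees exactly with the uniform one near its mean. The full rate function is not universal: over a finite field or $\Z/p^a\Z$, it equals the uniform one only when the entries are uniform. For the frequency of invertible square corners, we compute the rate function explicitly and find the exact threshold at which universality fails.
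\end{abstract}

\section{Introduction}

Let $R$ be a finite commutative local ring with maximal ideal $\m$ and residue field of size $q$. Fix an integer $u\ge0$. Let $\U$ be an infinite matrix with independent uniform entries in $R$, and let $\U_n$ be its top left $n\times(n+u)$ corner. The law of $\coker(\U_n)$ converges to a probability measure $\mu_u$ on isomorphism classes of finite $R$-modules. Over $\Z_p$, Friedman and Washington \cite{FW} identified the limit for square matrices as the Cohen--Lenstra measure. For general $R$, a formula follows from the work of Sawin and Wood \cite{SW}.

\paragraph{The uniform corners process.}
The sequence $\coker(\U_n)$ is a positive recurrent Markov chain, with transition operator $\Delta_u$ and stationary measure $\mu_u$ \cite{LvovMarkov}. The frequency of a module $A$ among the first $N$ corners therefore tends to $\mu_u(A)$. The probability of seeing a different frequency is described by the theory of Donsker and Varadhan \cite{DV}.

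\subsection{Random matrices with non-uniform entries}

Let $\M$ be an infinite matrix whose entries are independent copies of an $R$-valued random variable $\xi$. Throughout the paper, we assume:
\begin{equation}\tag{H}\label{H}
\text{the support of $\xi$ lies in no coset of a proper additive subgroup of $R$.}
\end{equation}
Let $\M_n$ be the top left $n\times(n+u)$ corner of $\M$, and put
\[
C_n=\coker(\M_n),\qquad L_N=\frac1N\sum_{n=1}^N\delta_{C_n}.
\]
The process $C_n$ need not be Markov, but it has the same ergodic averages as in the uniform case.

\begin{theorem*}[\cite{LvovDynamic}]
Almost surely, $L_N(A)\to\mu_u(A)$ for every finite $R$-module $A$.
\end{theorem*}

\begin{remark}
Lvov excludes only translates of proper ideals and subrings. For $R=\Z/p^a\Z$, this is the same condition as \eqref{H}. For other rings \eqref{H} can be stronger, and we do not treat the distributions in between.
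\end{remark}

\paragraph{The main results: large deviations of ergodic averages.}
We ask how unlikely it is for the first $N$ corners to have the wrong statistics, and whether the answer is again universal.

We give spaces of probability measures the total variation distance $d_{TV}$. Recall that $L_N$ satisfies the \emph{large deviation principle} with \emph{good rate function} $I$ if $I$ has compact sublevel sets and, for all open $O$ and closed $D$,
\[
\liminf_N\tfrac1N\log\PP(L_N\in O)\ge-\inf_OI,\qquad
\limsup_N\tfrac1N\log\PP(L_N\in D)\le-\inf_DI.
\]
The subscript ``$\unif$'' refers to the case of uniform $\xi$.

\begin{theorem}\label{thm:ldp}
Assume \eqref{H}. Then $L_N$ satisfies the large deviation principle with the good rate function $I_\xi$ defined in \eqref{eq:rate}. Moreover, $I_\xi\le I_\unif$.
\end{theorem}

Formula \eqref{eq:rate} has the following meaning. At an exponential cost, the matrix can maintain linear relations among a few of its rows and among a few of its columns. While these relations last, the cokernels are governed by a different Markov chain. These chains do not depend on $\xi$. Only the cost of the relations does.

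Let $f$ be a bounded real function on isomorphism classes of modules. By the contraction principle, $\frac1N\sum_{n\le N}f(C_n)$ satisfies the large deviation principle with rate function
\[
\varphi_{\xi,f}(x)=\inf\Big\{I_\xi(\nu):\int f\,d\nu=x\Big\}.
\]

\begin{theorem}\label{thm:local}
Assume \eqref{H}. For every bounded $f$, we have $\varphi_{\xi,f}=\varphi_{\unif,f}$ on a neighbourhood of $\int f\,d\mu_u$. The neighbourhood may depend on $f$ and $\xi$.
\end{theorem}

\begin{theorem}\label{thm:rigid}
Assume \eqref{H}, and let $R$ be a finite quotient of a discrete valuation ring, such as $\mathbb F_q$ or $\Z/p^a\Z$. Then $I_\xi=I_\unif$ if and only if $\xi$ is uniform.
\end{theorem}

For the frequency of invertible corners, everything can be computed. Let $\xi'$ be an independent copy of $\xi$, and put
\[
\rho=\max\big\{\PP(\xi\in\m),\ \PP(\xi-\xi'\in\m)\big\}<1.
\]
Let $a_j=\prod_{i=1}^j(1-q^{-i})$ and $c_0=\lim_ja_j$, and define
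\begin{equation}\label{eq:GF}
G(s)=c_0\sum_{j\ge0}\frac1{a_j(q^j-s)},\qquad F(s)=1-\frac1{G(s)}.
\end{equation}
On $(1,q)$, the function $G$ increases from $-\infty$ to $\infty$. Let $s_q$ be its zero in this interval.

\begin{theorem}\label{thm:explicit}
Assume \eqref{H}, and let $u=0$. The proportion of invertible matrices among $\M_1,\dots,\M_N$ has rate function
\begin{equation}\label{eq:explicit}
\varphi_\xi(x)=\sup_{0<s<\min(s_q,\,1/\rho)}\big(\log s-x\log F(s)\big),\qquad 0\le x\le1.
\end{equation}
If $\rho\le1/s_q$, then $\varphi_\xi=\varphi_\unif$. If $\rho>1/s_q$, there is an $x_c\in(0,c_0)$ such that $\varphi_\xi=\varphi_\unif$ on $[x_c,1]$, while $\varphi_\xi$ is affine and strictly smaller than $\varphi_\unif$ on $[0,x_c)$.
\end{theorem}

For example, $1/s_2\approx0.816$. Over $\mathbb F_2$, this rate function is therefore universal exactly when $\PP(\xi=1)$ lies in an interval whose endpoints are approximately $0.184$ and $0.897$.

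\begin{remark}
Universality for the cokernel of one corner is proved in \cite{Wood} over $\Z_p$, and in \cite{LvovUniv} over finite local rings. The closest work to ours is \cite{LvovDynamic}, which compares the process after time $n$ with $\Delta_u$, up to an error exponentially small in $n$. The events responsible for Theorems \ref{thm:rigid} and \ref{thm:explicit} are hidden in that error. We need a comparison that holds outside a \emph{superexponentially} small event.

Large deviations of the corank of a single real matrix are studied in \cite{JSS,HKSS}, where zero and repeated rows also play a central role. A rate function that is universal near the typical value, and non-universal further out because of a localized mechanism, occurs for the largest eigenvalue of sub-Gaussian Wigner matrices \cite{CDG}.

Our proof borrows the distinction between sparse and non-sparse null vectors that is standard in this subject; see \cite{Maples,Wood}. The equivalence relation in \S\ref{sec:chains} extends the one in \cite{LvovMarkov}; see also \cite{Shen}. The supermartingale in \S\ref{sec:upper} is that of Donsker and Varadhan. General facts about large deviations can be found in \cite{DZ}.
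\end{remark}

\section{Persistent relations define a family of Markov chains}\label{sec:chains}

Matrices are allowed to have no rows or no columns. The \emph{corank} $r(X)$ of a matrix $X$ with $n$ rows is $n-\operatorname{rank}(X\bmod\m)$. It is the minimal number of generators of $\coker(X)$.

\begin{definition}
A \emph{marked matrix} is a triple $(X,V,W)$, where $X$ is an $n\times m$ matrix over $R$, $V\subset R^n$ is a submodule containing its columns, and $W\subset R^m$ is a submodule containing its rows. \emph{Equivalence} is generated by
\[
(X,V,W)\sim(gXg',gV,Wg'),\qquad (X,V,W)\sim(X\oplus1,V\oplus R,W\oplus R),
\]
where $g,g'$ are invertible. A \emph{state} is an equivalence class with $m=n+u$. We denote the set of states by $\Y$. The cokernel and the corank are functions on $\Y$.

A \emph{column move} appends a column $v\in V$ and replaces $W$ by $W\oplus R$. A \emph{row move} appends a row $w\in W$ and replaces $V$ by $V\oplus R$. The operator $\Delta$ performs a uniformly random column move, followed by a uniformly random row move. Two marked matrices are in the same \emph{phase} if they are connected by equivalences, moves and inverses of moves.
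\end{definition}

The modules $R^n/V$ and $R^m/W$ depend only on the phase, up to isomorphism. The marked matrices for which both vanish are obtained from the empty matrix by moves. They form the \emph{trivial phase} $\omega_0$. In this phase, a state is determined by its cokernel \cite[Theorem 2]{LvovMarkov}, and $\Delta$ is $\Delta_u$.

\begin{lemma}\label{lem:phases}
\begin{enumerate}
\item[(a)] There are finitely many states of each corank, and $\Delta$ is a well-defined transition operator on $\Y$.
\item[(b)] If $v\in V$ and $w\in W$, then $(X-vw,V,W)$ is in the phase of $(X,V,W)$.
\item[(c)] The states in a phase form a closed, irreducible, positive recurrent class for $\Delta$. Every state $y$ has $\Delta(y,y)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $X$ has a unit entry, row and column operations bring it to the form $X'\oplus1$. Then $V$ and $W$ contain the last basis vectors, so they split as $V'\oplus R$ and $W'\oplus R$. Repeating this, we represent any state of corank $r$ by an $r\times(r+u)$ marked matrix. This proves finiteness.

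We claim that the law of the class after a uniform move depends only on the class before it. Invariance under $g,g'$ is clear. If a column $(v,z)$ is appended to $X\oplus1$, a column operation removes $z$ and preserves $W\oplus R\oplus R$. The result is equivalent to appending $v$ to $X$. Row moves are symmetric.

(b) Append the column $v$ and then the row $(w,1)$. Clearing $v$ and $w$ with the entry $1$ preserves $V\oplus R$ and $W\oplus R$, and gives $(X-vw)\oplus1$.

(c) Taking $w=0$ in (b) shows that a column move can be undone, up to equivalence, by a row move. The same holds with rows and columns exchanged. Hence $\Delta(y,y)>0$, and any state can be reached by moves from any other state in its phase. By the claim in (a), these moves can be performed on a fixed representative $(X,V,W)$. They produce a matrix
\[
\begin{bmatrix}X&X_1\\X_2&X_3\end{bmatrix},
\]
where the columns of $X_1$ lie in $V$, the rows of $X_2$ lie in $W$, and $X_3$ is square. The same marked matrix can be built by alternating column and row moves. This proves irreducibility.

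Let $a,b$ be the codimensions of the images of $V,W$ modulo $\m$. They are constant on the phase. A step of $\Delta$ changes $r$ by at most $1$. It lowers $r$ if both moves increase the rank modulo $\m$, which has probability at least $1-q^{a-r}-q^{b-r}$. Foster's criterion gives positive recurrence.
\end{proof}

For a probability measure $\pi$ on $\Y$, define the Donsker--Varadhan functional
\[
J(\pi)=\sup_h\int\log\frac{h}{\Delta h}\,d\pi,
\]
where $h$ ranges over bounded functions $\Y\to[1,\infty)$. It is non-negative, convex and lower semicontinuous. By Jensen's inequality, it vanishes on stationary measures. Write $\bar\pi$ for the law of the phase under $\pi$, and $\pi_\omega$ for $\pi$ conditioned on the phase $\omega$. We may choose $h$ separately on finitely many phases and set $h=1$ elsewhere, so
\begin{equation}\label{eq:Jsplit}
J(\pi)\ge\sum_\omega\bar\pi(\omega)J(\pi_\omega).
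\end{equation}

We use the following classical lower bound; see \cite{deAcosta} or \cite[Theorem 1.4]{Daures}. For an irreducible chain on a countable set, started at any point, the empirical measure at time $n$ lies in a given open set $O$ with probability at least $\exp(-n\inf_OJ-o(n))$. We need a version in which the paths stay in a finite set.

\begin{lemma}\label{lem:confine}
Let $\pi$ be carried by one phase, with $J(\pi)<\infty$. Let $y$ be a state in this phase, and let $\delta>0$. There is a finite set of states such that, for all large $n$, the following event has probability at least $e^{-n(J(\pi)+\delta)}$: the chain started at $y$ stays in this set for $n$ steps, and its empirical measure is within $\delta$ of $\pi$.
\end{lemma}

\begin{proof}
Take a small $\epsilon>0$ and a finite set $Y$ in the phase with $\pi(Y)>1-\epsilon$. For large $k$, the paths of length $k$ with empirical measure within $\epsilon$ of $\pi$ have probability at least $e^{-k(J(\pi)+\epsilon)}$. Such a path spends at most $2\epsilon k$ steps outside $Y$. Cut it at its last visit to $Y$, and return to $y$ by a route fixed in advance for each point of $Y$.

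There are $O(k)$ choices for the time and place of the cut. Hence, for large $k$, there is a length $k'\ge(1-3\epsilon)k$ such that the loops at $y$ of length $k'$ with empirical measure within $5\epsilon$ of $\pi$ have probability at least $e^{-k(J(\pi)+2\epsilon)}$. Fix such a $k$. Concatenate $\lfloor n/k'\rfloor$ of these loops, and stay at $y$ for the remaining steps. The corank never exceeds $r(y)+k'$. For small $\epsilon$, this proves the lemma.
\end{proof}

\subsection{The rate function}

Let $X$ be a matrix, and let $S$ and $T$ be sets of row and column indices. We write $\langle X;S,T\rangle$ for $X$ marked by
\[
V=(\text{column span of }X)+R^{S^c},\qquad W=(\text{row span of }X)+R^{T^c}.
\]
Here $R^{S^c}$ consists of the vectors vanishing on $S$. Indices that do not occur in $X$ are ignored. The phase of $\langle X;S,T\rangle$ is unchanged by the following operations:
\begin{enumerate}
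\item[(P1)] changing entries that lie neither in a row of $S$ nor in a column of $T$;
\item[(P2)] inserting a column, with index outside $T$, whose restriction to $S$ is in the span of the restrictions of the other columns; or the analogous operation on rows.
\end{enumerate}
Indeed, (P1) follows from Lemma \ref{lem:phases}(b), and (P2) is a move followed by a permutation.

\begin{definition}
A \emph{scenario} $\sigma$ consists of a finite matrix $B$ with entries in the support of $\xi$, a set $S$ of its rows, a set $T$ of its columns, and a label in $[0,1]$ on each row and each column.

For $t\in[0,1]$, let $V(t)\subset R^S$ be spanned by the restrictions to $S$ of the columns with label at most $t$. Define $W(t)\subset R^T$ in the same way, using rows. Let $B(t)$ be the submatrix formed by the rows and columns with label at most $t$, and let $\omega_\sigma(t)$ be the phase of $\langle B(t);S,T\rangle$. Let $\tau_\sigma$ be the law of $\omega_\sigma(t)$ for uniform $t\in[0,1]$. The \emph{cost} of $\sigma$ is
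\[
c(\sigma)=-\int_0^1\Big(\log\PP\big(\xi^S\in V(t)\big)+\log\PP\big(\xi^T\in W(t)\big)\Big)\,dt\ \in[0,\infty],
\]
where $\xi^S$ is a vector of independent copies of $\xi$, indexed by $S$.
\end{definition}

One should think of a row with label $t$ as row number $tN$ of $\M$. Note that $V(t)$ involves all the rows in $S$, even those that have not yet entered the corner. A relation involving a late row must also hold in the early columns.

\begin{definition}
For probability measures $\pi$ on states and $\nu$ on modules, put
\begin{align}
\Gamma_\xi(\pi)&=\lim_{\delta\downarrow0}\ \inf\{c(\sigma):d_{TV}(\tau_\sigma,\bar\pi)<\delta\},\notag\\
I_\xi(\nu)&=\inf\{J(\pi)+\Gamma_\xi(\pi):\coker_*\pi=\nu\}.\label{eq:rate}
\end{align}
\end{definition}

The function $\Gamma_\xi$ is lower semicontinuous by construction. By Lemma \ref{lem:phases}(a), a family of measures $\pi$ is relatively compact whenever its image under $\coker_*$ is. Hence $I_\xi$ is lower semicontinuous.

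\section{The corners process follows these chains, even on rare events}

Write $r_n=r(\M_n)$ and $[n]=\{1,\dots,n\}$. Let $\beta$ be the largest atom of $\xi\bmod\m$. By \eqref{H}, we have $\beta<1$, and there is a $\theta<1$ such that
\[
|\EE\chi(\xi)|\le\theta,\qquad\PP(\chi(\xi)=z)\le\theta
\]
for every non-trivial additive character $\chi$ of $R$ and every $z\in\mathbb C$. We also use Odlyzko's bound: a vector of independent copies of $\xi\bmod\m$ lies in a given subspace of codimension $k$ with probability at most $\beta^k$. Indeed, on that subspace some $k$ coordinates are determined by the others.

\begin{lemma}\label{lem:tight}
We have $\EE\,\beta^{-(r_1+\dots+r_N)}\le4^{N+1}$. In particular,
\begin{equation}\label{eq:tight}
\PP(r_1+\dots+r_N>KN)\le4^{N+1}\beta^{KN}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\M_n$, and add the new column and then the new row. By Odlyzko's bound, the corank increases by one with probability at most $\beta^{2r_n+1}$, and is unchanged with probability at most $2\beta^{r_n}$. Otherwise it decreases by one. Thus $\Phi_n=\beta^{-r_n(r_n+1)/2}$ satisfies
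\[
\EE(\Phi_{n+1}\mid\M_n)\le4\beta^{r_n}\Phi_n.
\]
So $\Phi_{N+1}\prod_{n=0}^N(4\beta^{r_n})^{-1}$ has expectation at most $\Phi_0=1$. Finally, $\Phi_{N+1}\ge1$.
\end{proof}

From now on $N$ is large, $n_0=\lceil N^{9/10}\rceil$, and $\ell=(\log N)^2$. We consider sets $S\subset[N]$ and $T\subset[N+u]$ of size at most $N^{1/4}$.

\begin{definition}
An additive character $\chi=(\chi_i)$ of a power of $R$ is \emph{$S$-sparse} if the number of indices $i\notin S$ with $\chi_i\ne1$ is between $1$ and $\ell$. The time $n$ is \emph{clean} if
\begin{itemize}
\item no $S$-sparse character of $R^{[n]\cup S}$ is trivial on the first $n+u$ columns of $\M$;
\item no $T$-sparse character of $R^{[n+u]\cup T}$ is trivial on the first $n$ rows of $\M$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:clean}
There is a $c>0$ such that, outside an event of probability $O(e^{-cN^{11/10}})$, there exist $S,T$ as above for which every $n\in[n_0,N]$ is clean.
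\end{lemma}

\begin{proof}
Start with $S=\emptyset$. As long as some $S$-sparse character of $R^N$ is trivial on the first $n_0$ columns, add its support to $S$. Each addition strictly enlarges the group of characters of $R^S$ that are trivial on these columns.

Suppose that $j=\lceil N^{1/5}\rceil$ additions take place. At that point $|S|\le j\ell\le N^{1/4}$, and the $S\times[n_0]$ submatrix has a cokernel of order at least $2^j$. Its columns therefore lie, modulo $\m$, in a subspace of codimension at least $j/\log_2|R|$. There are $e^{O(\sqrt N)}$ choices of $S$ and of the subspace. So this event has probability at most
\[
e^{O(\sqrt N)}\beta^{n_0j/\log_2|R|}.
\]
If the procedure stops earlier, $S$ satisfies the first condition of cleanliness for all $n\in[n_0,N]$. We construct $T$ in the same way.
\end{proof}

Now fix deterministic sets $S,T$. Let $Z_n\in\Y$ be the class of $\langle\M_n;S,T\rangle$. Let $\F_n$ be generated by $\M_n$, by all entries in the rows $S$, and by all entries in the columns $T$. Thus $\F_0$ already contains these rows and columns in full.

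Let $V_n\subset R^S$ be spanned by the restrictions of the first $n+u$ columns, and let $W_n\subset R^T$ be spanned by the restrictions of the first $n$ rows. The step $n\to n+1$ is \emph{ordinary} if
\[
n+1\notin S,\qquad n+u+1\notin T,\qquad V_{n+1}=V_n,\qquad W_{n+1}=W_n.
\]
This condition is $\F_0$-measurable. A strictly increasing chain of submodules of $R^S$ has at most $|S|\log_2|R|$ steps. Hence all but $O(N^{1/4})$ steps are ordinary.

\begin{lemma}\label{lem:step}
There is a sequence $\eta_N\to0$, independent of $S$ and $T$, such that the following hold almost surely for $n_0\le n<N$.
\begin{enumerate}
\item[(a)] $\PP(n_0\text{ is clean}\mid\F_0)\ge1-\eta_N$.
\item[(b)] If $n$ is clean, then $\PP(n+1\text{ is clean}\mid\F_n)\ge1-\eta_N$.
\item[(c)] If $n$ is clean, the step $n\to n+1$ is ordinary, and $r_n\le\log N$, then the law of $Z_{n+1}$ given $\F_n$ is within $\eta_N$ of $\Delta(Z_n,\cdot)$.
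\end{enumerate}
\end{lemma}

\begin{proof}
There are $e^{O(N^{1/4})}$ sparse characters on either side.

(a) Given $\F_0$, the columns outside $T$ are independent. A fixed $S$-sparse character is trivial on each of them with probability at most $\theta$. The same holds for rows. So the failure probability is at most
\begin{equation}\label{eq:birth}
e^{O(N^{1/4})}\theta^{\,n_0-N^{1/4}}=o(1).
\end{equation}

(b) Suppose that a $T$-sparse character of $R^{[n+u+1]\cup T}$ is trivial on the first $n$ rows. Since $n$ is clean, $n+u+1\notin T$, and the character is non-trivial in this coordinate. The entries of column $n+u+1$ in the rows $[n]\setminus S$ are independent of $\F_n$. All other entries involved are $\F_n$-measurable. Hence the conditional probability that such a character exists is bounded by \eqref{eq:birth}. The same argument applies to $S$-sparse characters and the first $n+u$ columns. This proves (b).

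(c) Write $\langle\M_n;S,T\rangle=(\M_n,V,W)$, and let $v\in R^n$ be the new column. Since the step is ordinary, $v\in V$. Given $\F_n$, its coordinates outside $S$ are independent copies of $\xi$. Appending $v$ is a column move, and the resulting class depends only on the image of $v$ in $C_n$.

We compare this image with the image of a uniform element of $V$. A character of $C_n$ is a character of $R^n$ that is trivial on the columns of $\M_n$. If it is supported in $S$, it is trivial on $V$, and both Fourier coefficients equal $1$. Otherwise it is non-trivial on $V$, so the uniform coefficient is $0$. By cleanliness it then has more than $\ell$ non-trivial coordinates outside $S$, so the coefficient of $v$ has modulus at most $\theta^\ell$. The two laws on $C_n$ are therefore within $|C_n|\theta^\ell\le|R|^{\log N}\theta^\ell=o(1)$.

Now condition also on $v$. By the proof of (b), outside an event of probability $o(1)$, no $T$-sparse character of $R^{n+u+1}$ is trivial on the rows of $[\M_n\,|\,v]$. The new row lies in $W\oplus R$, and its coordinates outside $T$ are fresh copies of $\xi$. The cokernel of the transpose of $[\M_n\,|\,v]$ has at most $r_n+u+1$ generators. The same Fourier argument compares the new row with a uniform row move, with error at most $|R|^{\log N+u+1}\theta^\ell=o(1)$. The two moves produce $\langle\M_{n+1};S,T\rangle$, which proves (c).
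\end{proof}

\subsection{The upper bound}\label{sec:upper}

Put $N'=N-n_0$ and $\pi_N=\frac1{N'}\sum_{n=n_0}^{N-1}\delta_{Z_n}$. Then $d_{TV}(\coker_*\pi_N,L_N)=o(1)$, uniformly in $\M$, $S$ and $T$.

\paragraph{Extracting a scenario.}
Call a column $j\le N+u$ \emph{special} if $j\in T$, or if its restriction to $S$ is not in the span of the restrictions of the preceding columns. Define special rows $i\le N$ symmetrically. The \emph{record} consists of $S$, $T$, the special indices, the restrictions to $S$ of the special columns, and the restrictions to $T$ of the special rows. There are $O(N^{1/4})$ special indices, and hence $e^{O(\sqrt N)}$ possible records. The occurrence of a given record is $\F_0$-measurable, and the record determines $V_n$ and $W_n$ for $n\le N$.

A record defines a scenario $\sigma$ on the special rows and columns. Fill in the unrecorded entries with any element of the support of $\xi$. Label row $i$ by $(i-n_0)_+/N'$ and column $j$ by $(j-u-n_0)_+/N'$. If $n=n_0+\lfloor tN'\rfloor$, then $V(t)=V_n$ and $W(t)=W_n$. By (P1) and (P2), $Z_n$ lies in the phase $\omega_\sigma(t)$. Thus $\bar\pi_N=\tau_\sigma$ whenever the record occurs. We claim that
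\begin{equation}\label{eq:record}
\PP(\text{the record occurs})\le\prod_{n=n_0}^{N-1}\PP(\xi^S\in V_n)\,\PP(\xi^T\in W_n)=e^{-N'c(\sigma)}.
\end{equation}
Indeed, the restriction of column $n+u$ to $S$ must lie in $V_n$. If $n+u\in T$, we use instead a column $j<n_0$ outside $T$, whose restriction must also lie in $V_n$. There are enough such columns to use a different one each time. We treat the rows in the same way. The resulting conditions involve disjoint sets of entries, which gives \eqref{eq:record}.

\paragraph{A supermartingale.}
Fix $K$ and a function $h:\Y\to[1,H]$. Put $\kappa_n=1+H\eta_N$ if the hypotheses of Lemma \ref{lem:step}(c) hold at time $n$, and $\kappa_n=H$ otherwise. Then $\kappa_n$ is $\F_n$-measurable, and $\EE(h(Z_{n+1})\mid\F_n)\le\kappa_n\Delta h(Z_n)$. Hence
\[
\EE\left(\prod_{n=n_0}^{N-1}\frac{h(Z_{n+1})}{\kappa_n\,\Delta h(Z_n)}\ \middle|\ \F_0\right)\le1.
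\]
Let $\Omega$ be the event that all $n\in[n_0,N]$ are clean and $r_1+\dots+r_N\le KN$. On $\Omega$, the hypotheses of Lemma \ref{lem:step}(c) fail at most $O(N^{1/4})+KN/\log N$ times. So $\prod_n\kappa_n=e^{o(N)}$ on $\Omega$. Markov's inequality gives, for every real $b$,
\begin{equation}\label{eq:DV}
\PP\left(\Omega,\ \int\log\frac h{\Delta h}\,d\pi_N\ge b\ \middle|\ \F_0\right)\le e^{-N'b+o(N)},
\end{equation}
uniformly in $S$, $T$ and the conditioning.

\paragraph{Conclusion.}
Let $D$ be closed, and let $\alpha<\inf_DI_\xi$ be real. The set $\mathcal K=\{\pi:\int r\,d\pi\le2K\}$ is compact, and it contains $\pi_N$ on $\Omega$. For each $\pi\in\mathcal K$ with $\coker_*\pi\in D$, choose $b<J(\pi)$ with $\alpha-b<\Gamma_\xi(\pi)$. Then choose $h$ and an open neighbourhood $O$ of $\pi$ such that, for all $\pi'\in O$,
\[
\int\log\frac h{\Delta h}\,d\pi'\ge b,\qquad\text{and}\qquad c(\sigma)\ge\alpha-b\ \text{ whenever }\tau_\sigma=\bar\pi'.
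\]
Finitely many of these neighbourhoods cover $\mathcal K\cap\coker_*^{-1}(D)$. By compactness, for large $N$, one of them contains $\pi_N$ on the event $\Omega\cap\{L_N\in D\}$.

For each record and each of these neighbourhoods, \eqref{eq:record} and \eqref{eq:DV} give
\[
\PP(\text{the record occurs},\ \Omega,\ \pi_N\in O)\le e^{-\alpha N+o(N)}.
\]
Sum over records and neighbourhoods, and apply Lemmas \ref{lem:tight} and \ref{lem:clean}. We obtain
\[
\PP(L_N\in D)\le e^{-\alpha N+o(N)}+4^{N+1}\beta^{KN}+O(e^{-cN^{11/10}}).
\]
Since $K$ and $\alpha<\inf_DI_\xi$ are arbitrary, the upper bound follows.

\subsection{The lower bound}

Fix $\pi$ with $J(\pi)+\Gamma_\xi(\pi)<\infty$, and let $\delta>0$. Choose finitely many phases of positive $\bar\pi$-measure that carry mass at least $1-\delta$. For these phases put $\pi'_\omega=\pi_\omega$. For every other phase, let $\pi'_\omega$ be its stationary measure. By \eqref{eq:Jsplit}, there is a scenario $\sigma$ with $\tau_\sigma$ so close to $\bar\pi$ that
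\begin{equation}\label{eq:choice}
\begin{gathered}
c(\sigma)\le\Gamma_\xi(\pi)+\delta,\qquad
\sum_\omega\tau_\sigma(\omega)J(\pi'_\omega)\le J(\pi)+\delta,\\
d_{TV}\Big(\sum_\omega\tau_\sigma(\omega)\pi'_\omega,\ \pi\Big)\le2\delta.
\end{gathered}
\end{equation}
We keep $\sigma$ fixed as $N\to\infty$.

\paragraph{Planting the scenario.}
Place the rows of $B$ with label $t$ at consecutive indices $tN+O(1)$ in $[N]$, starting at $1$ if $t=0$ and ending at $N$ if $t=1$. Place the columns in $[N+u]$ in the same way. This identifies $S$ and $T$ with sets of indices of bounded size. Let $E\in\F_0$ be the following event.
\begin{itemize}
\item The placed columns agree with $B$ on $S$, and the placed rows agree with $B$ on $T$.
\item For every other column $j\le N+u$, the restriction to $S$ lies in the span of the restrictions of the preceding placed columns. The analogous condition holds for the other rows $i\le N$.
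\end{itemize}
The first condition has a fixed positive probability. It is independent of the conditions on the other rows and columns, which are also independent of each other. Hence
\begin{equation}\label{eq:plant}
\PP(E)=e^{-Nc(\sigma)+O(1)}.
\end{equation}
On $E$, the steps that add a placed row or column cut $[n_0,N]$ into a bounded number of stretches of ordinary steps. By (P1) and (P2), the phase of $Z_n$ is constant on each stretch. It equals $\omega_\sigma(n/N)$ for all but $O(1)$ values of $n$.

\paragraph{Following the chains.}
Condition on $\F_0$, and suppose that $E$ holds. Deleting the rows $S$ and columns $T$ from $\M_{n_0}$ leaves an i.i.d.\ matrix with $m=n_0-O(1)$ rows and $m+O(1)$ columns. For a large constant $k$, its first $m-k$ columns are independent modulo $\m$, except with probability at most $\sum_{i>k}\beta^i$. Together with Lemma \ref{lem:step}(a), this shows that with probability at least $1/2$, the time $n_0$ is clean and $Z_{n_0}$ lies in a finite set independent of $N$.

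Suppose that a stretch in the phase $\omega$ begins at a clean time, in such a finite set. Apply Lemma \ref{lem:confine} to $\pi'_\omega$ and to each possible initial state. All the resulting paths lie in one finite set, on which the positive values of $\Delta(y,y')$ are bounded below. For these transitions, Lemma \ref{lem:step}(b) and (c) give
\[
\PP(Z_{n+1}=y',\ n+1\text{ is clean}\mid\F_n)\ge\Delta(y,y')-2\eta_N\ge(1-o(1))\Delta(y,y')
\]
whenever $Z_n=y$ and $n$ is clean. Thus each of these paths is followed, with all times clean, with at least $e^{-o(N)}$ times its probability under $\Delta$.

There remain a bounded number of steps, lying between stretches or in stretches of bounded length. At these steps we only ask that cleanliness persist. This has probability $1-o(1)$, and the corank changes by at most one per step. So every stretch begins at a clean time, in a finite set independent of $N$, and we can multiply the estimates. By \eqref{eq:choice} and \eqref{eq:plant},
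\[
\liminf_N\frac1N\log\PP\big(d_{TV}(L_N,\coker_*\pi)<4\delta\big)\ge-J(\pi)-\Gamma_\xi(\pi)-3\delta.
\]
This proves the lower bound.

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
We have proved both bounds. By \eqref{eq:tight}, $L_N$ is exponentially tight. Together with the lower bound and lower semicontinuity, this shows that $I_\xi$ is good \cite[Lemma 1.2.18]{DZ}.

Let $I_0(\nu)$ be the infimum of $J(\pi)$ over measures $\pi$ carried by $\omega_0$ with $\coker_*\pi=\nu$. This function is convex and lower semicontinuous. The empty scenario has cost $0$, so $I_\xi\le I_0$ for every $\xi$. If $\xi$ is uniform and $S=T=\emptyset$, then $Z_n$ is exactly the chain $\Delta$ on $\omega_0$. The argument of \S\ref{sec:upper} then applies with a single record, with $\kappa_n=1$, and without cleanliness. It gives the upper bound with $I_0$. Hence $I_\unif=I_0\ge I_\xi$.
\end{proof}

\subsection{Corollaries}

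We regard a bounded function $f$ on modules also as a function on states. By Varadhan's lemma,
\[
\Lambda_\xi(f):=\lim_N\frac1N\log\EE\exp\sum_{n=1}^Nf(C_n)
=\sup_\pi\Big(\int f\,d\pi-J(\pi)-\Gamma_\xi(\pi)\Big).
\]
For a phase $\omega$, let $\lambda_\omega(f)$ be the supremum of $\int f\,d\pi-J(\pi)$ over measures carried by $\omega$. Let $\gamma_\xi(\omega)$ be the infimum of the costs of the scenarios with phase $\omega$ and all labels $0$. Thus $\lambda_{\omega_0}=\Lambda_\unif$ and $\gamma_\xi(\omega_0)=0$.

\begin{corollary}
For every bounded $f$,
\begin{equation}\label{eq:pressure}
\Lambda_\xi(f)=\sup_\omega\big(\lambda_\omega(f)-\gamma_\xi(\omega)\big).
\end{equation}
If $\sup f-\inf f\le\log(1/\rho)$, then $\Lambda_\xi(f)=\Lambda_\unif(f)$.
\end{corollary}

\begin{proof}
Given a scenario and a time $t$, keep only $B(t)$ and set all its labels to $0$. This replaces $V(t)$ and $W(t)$ by coordinate projections, which can only increase their probabilities. Hence $c(\sigma)\ge\sum_\omega\tau_\sigma(\omega)\gamma_\xi(\omega)$. By Fatou's lemma,
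\begin{equation}\label{eq:Gsplit}
\Gamma_\xi(\pi)\ge\sum_\omega\bar\pi(\omega)\gamma_\xi(\omega).
\end{equation}
Equality holds if $\pi$ is carried by one phase. Together with \eqref{eq:Jsplit}, this gives \eqref{eq:pressure}.

In a non-trivial phase, $V(0)$ or $W(0)$ is a proper submodule. By Nakayama's lemma, a non-zero linear form over $R/\m$ vanishes on it. If the form has one non-zero coefficient, it vanishes on an i.i.d.\ vector with probability $\PP(\xi\in\m)$. Otherwise, condition on all but two of the coordinates that it involves. The Cauchy--Schwarz inequality then bounds the probability by $\PP(\xi-\xi'\in\m)$. Therefore
\begin{equation}\label{eq:gap}
\gamma_\xi(\omega)\ge\log(1/\rho)\qquad\text{for }\omega\ne\omega_0.
\end{equation}
Under the stated condition on $f$, a non-trivial phase contributes at most $\sup f-\log(1/\rho)\le\inf f\le\Lambda_\unif(f)$ to \eqref{eq:pressure}.
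\end{proof}

\begin{remark}
Over a field, a phase is determined by the codimensions $(a,b)$ of $V$ and $W$. Its chain is the corners process of a uniform matrix with $a$ rows and $b$ columns set to zero. If $0$ is a most likely value of $\xi$, then $\gamma_\xi(a,b)=(a+b)\log(1/\beta)$. Odlyzko's bound gives one inequality, and the zero $a\times b$ matrix gives the other.
\end{remark}

\begin{corollary}[Theorem \ref{thm:local}]
The functions $\varphi_{\xi,f}$ and $\varphi_{\unif,f}$ agree near $\int f\,d\mu_u$.
\end{corollary}

\begin{proof}
We may assume that $\int f\,d\mu_u=0$. If $f$ vanishes on $\omega_0$, then $f(C_n)=0$ for all $n$, and there is nothing to prove. Otherwise, take a state $y\in\omega_0$ with $f(y)\ne0$.

We first show that $g(z)=\Lambda_\unif(zf)$ is positive for $z\ne0$. Let $\Sigma$ be the sum of $f$ over an excursion of $\Delta_u$ from $y$. By positive recurrence, $\EE\Sigma=0$. Since $\Delta(y,y)>0$, the variable $\Sigma$ is not identically zero. Hence $\EE e^{z\Sigma}>1$. For some $k$, this expectation restricted to excursions of length at most $k$ is a number $\zeta>1$. Considering $j$ successive excursions of the chain started at $y$, we get
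\[
\sum_{n\le kj}\EE_y\exp\Big(z\sum_{i=1}^nf(C_i)\Big)\ge\zeta^j.
\]
As $y$ can be reached from the initial state, $g(z)>0$.

Put $z_0=\log(1/\rho)/(\sup f-\inf f)$. The function $\varphi_{\unif,f}$ is convex and lower semicontinuous, so it is the Legendre transform of $g$. Suppose that $z_0|x|\le\min\{g(z_0),g(-z_0)\}$. By convexity of $g$, we have $zx-g(z)\le0$ for $|z|\ge z_0$. The preceding corollary now gives
\[
\varphi_{\unif,f}(x)=\sup_{|z|\le z_0}\big(zx-g(z)\big)=\sup_{|z|\le z_0}\big(zx-\Lambda_\xi(zf)\big)\le\varphi_{\xi,f}(x).
\]
The reverse inequality follows from $I_\xi\le I_\unif$.
\end{proof}

\begin{corollary}[Theorem \ref{thm:rigid}]
Let $R=\mathcal O/\varpi^a$, where $\mathcal O$ is a discrete valuation ring with uniformizer $\varpi$. If $\xi$ is not uniform, then $I_\xi\ne I_\unif$.
\end{corollary}

\begin{proof}
We first show that, for uniform entries,
\begin{equation}\label{eq:orders}
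\EE\prod_{n=1}^N|C_n|\le4^{a(N+1)}.
\end{equation}
For a module $A$ and $1\le i\le a$, put $d_i(A)=\dim\varpi^{i-1}A/\varpi^iA$. Suppose that taking the quotient by $v\in A$ lowers $d_i$ by $\epsilon_i$. Then $v$ generates a submodule of length $e_i=\epsilon_1+\dots+\epsilon_i$ in $A/\varpi^iA$. In particular, $\epsilon_i\in\{0,1\}$. The coordinate of $v$ in a cyclic summand $\mathcal O/\varpi^i$ must be killed by $\varpi^{e_i}$. For uniform $v$, this has probability $q^{e_i-i}$. Multiplying over summands, we see that a pattern $(\epsilon_i)$ has probability at most $\prod_iq^{-(1-\epsilon_i)d_i(A)}$.

Apply this bound to the new column, with $d_i=d_i(C_n)$. By the Smith normal form, the transpose of the resulting matrix has a cokernel with invariants $d_i-\epsilon_i+u+1$. Apply the bound again to the new row, with pattern $(\epsilon_i')$. Then $d_i(C_{n+1})=d_i+1-\epsilon_i-\epsilon_i'$.

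Put $\Psi_n=\prod_iq^{d_i(C_n)(d_i(C_n)+1)/2}$. For each $i$ and each of the four values of $(\epsilon_i,\epsilon_i')$, the $i$th factors of the two probability bounds and of $\Psi_{n+1}/\Psi_n$ have product at most $q^{-d_i}$. Hence $\EE(\Psi_{n+1}\mid\M_n)\le4^a\Psi_n/|C_n|$. This gives \eqref{eq:orders}, as in Lemma \ref{lem:tight}.

Let $f_k(A)=k\log|R|$ if $A$ surjects onto $R^k$, and $f_k(A)=0$ otherwise. Since $f_k(A)\le\log|A|$, we have $\Lambda_\unif(f_k)\le a\log4$ for all $k$.

For general $\xi$, rows $2i-1$ and $2i$ of $\M_N$ coincide for all $i\le k$ with probability $\PP(\xi=\xi')^{k(N+u)}$. On this event, $C_n$ surjects onto $R^k$ for $2k\le n\le N$. Therefore
\[
\Lambda_\xi(f_k)\ge k\log\big(|R|\,\PP(\xi=\xi')\big).
\]
If $\xi$ is not uniform, then $\PP(\xi=\xi')>1/|R|$. So $\Lambda_\xi(f_k)>\Lambda_\unif(f_k)$ for large $k$, and the rate functions differ.
\end{proof}

\begin{corollary}[Theorem \ref{thm:explicit}]
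For $u=0$, the frequency of invertible corners has the rate function \eqref{eq:explicit}, with a threshold at $\rho=1/s_q$.
\end{corollary}

\begin{proof}
Let $f$ be the indicator of the zero module. We claim that
\begin{equation}\label{eq:hull}
\varphi_\xi(x)=\inf\big\{t\log(1/\rho)+(1-t)\varphi_\unif(x'):\ t,x'\in[0,1],\ (1-t)x'=x\big\}.
\end{equation}
A square matrix in a non-trivial phase is not invertible, so $f$ vanishes outside $\omega_0$. The inequality $\ge$ follows from \eqref{eq:Jsplit}, \eqref{eq:Gsplit} and \eqref{eq:gap}, with $t=1-\bar\pi(\omega_0)$.

For the other inequality, let $Q\subset R^S$ be either $\{v_1\in\m\}$ with $|S|=1$, or $\{v_1-v_2\in\m\}$ with $|S|=2$, chosen so that $\PP(\xi^S\in Q)=\rho$. Take $T=\emptyset$. Let $B$ have only the rows $S$, labelled $0$, and let its columns be all the vectors in the support of $\xi^S$. Label a column by $0$ if it lies in $Q$, and by $t$ otherwise. This scenario has a non-trivial phase before time $t$ and the trivial phase afterwards. Its cost is $t\log(1/\rho)$. Using the stationary measure in the non-trivial phase proves \eqref{eq:hull}.

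By \eqref{eq:hull}, $\varphi_\xi$ is the convex hull of $\varphi_\unif$ and the point $(0,\log(1/\rho))$. It is also lower semicontinuous. Hence it is the Legendre transform of
\begin{equation}\label{eq:kink}
z\longmapsto\max\{g(z),\log\rho\},\qquad g(z)=\Lambda_\unif(zf).
\end{equation}

It remains to compute $g$. The times at which $\U_n$ is invertible form a renewal process, and $\PP(\U_n\text{ is invertible})=a_n$. Euler's identity gives $a_n=c_0\sum_{j\ge0}q^{-(n+1)j}/a_j$. Thus $\sum_na_ns^n=G(s)$ for $|s|<1$, and $F$ is the generating function of the first return time $\tau$. The function $F$ is meromorphic and has non-negative Taylor coefficients. By Pringsheim's theorem, its radius of convergence is its first positive pole, namely $s_q$. So $F$ increases from $0$ to $\infty$ on $(0,s_q)$. Decomposing at the last renewal, we get
\[
\sum_{N\ge0}s^N\,\EE\exp\Big(z\sum_{n=1}^Nf(\coker\U_n)\Big)=\frac{\sum_{n\ge0}\PP(\tau>n)s^n}{1-e^zF(s)}.
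\]
The numerator converges for $0<s<s_q$. Hence $g(z)=-\log s$, where $s\in(0,s_q)$ solves $F(s)=e^{-z}$. Taking the Legendre transform of \eqref{eq:kink} gives \eqref{eq:explicit}.

The function $g$ is analytic, convex and strictly increasing, and it tends to $-\log s_q$ as $z\to-\infty$. It is therefore strictly convex. Also $g(0)=0$ and $g'(0)=1/F'(1)=c_0$. If $\rho\le1/s_q$, then \eqref{eq:kink} equals $g$. Otherwise $g(z_c)=\log\rho$ for a unique $z_c<0$. Put $x_c=g'(z_c)\in(0,c_0)$. The Legendre transform of \eqref{eq:kink} equals $\varphi_\unif(x)$ for $x\ge x_c$. For $0\le x<x_c$, it equals $z_cx-\log\rho$. This is strictly less than $\varphi_\unif(x)$, since $zx-g(z)$ has a negative derivative at $z_c$.
\end{proof}

\begin{remark}
Consider an i.i.d.\ matrix over $\Z_p$ whose entries are non-constant modulo $p$. If $A$ is a finite abelian group with $p^{a-1}A=0$, the event $\coker(\M_n)\cong A$ is determined modulo $p^a$. So the frequency of $A$ satisfies a large deviation principle whose rate function agrees with the Haar one near $\mu_u(A)$. Theorem \ref{thm:explicit} also holds over $\Z_p$, with $q=p$.
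\end{remark}

\end{document}
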